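# On the Efficiency of Transform Learning for Non-negative Matrix Factorization from a Single Realization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transform-learning NMF (TL-NMF) refits its activations on every frame, so with a single recording their error does not vanish as the recording grows. We ask how much accuracy this costs the learnt transform. We consider the Gaussian composite model with independent frames, the correct rank, a fixed regularization constant, and well-conditioned factors with entries bounded above and away from zero. We assume that the frames are sufficiently long and that distinct dictionary rows are not exponentially close. We prove that TL-NMF then identifies the row-spaces of the transform exactly as the number of frames tends to infinity. If all dictionary rows are distinct, each entry of the error is asymptotically Gaussian, up to a remainder that is negligible for long frames. Its variance is within an explicit factor of the Cramér–Rao bound for known variances, and this factor tends to one with the regularization constant. For joint diagonalization, the corresponding factor diverges.**

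***Index Terms*—NMF, transform learning, statistical efficiency, incidental parameters, joint diagonalization.**

## I. Introduction

Non-negative matrix factorization (NMF) describes a spectrogram with a few spectral patterns and their activations. In TL-NMF [1], the orthogonal transform that produces the spectrogram is estimated as well. Zhang, Soubies, and Févotte [2] proved that the expected likelihood of the Gaussian composite model (GCM) identifies the row-spaces of this transform. Their expectation is taken before the activations are fitted, which amounts to observing infinitely many realizations of the signal. In [3], they showed that TL-NMF approaches joint diagonalization (JD) followed by NMF as the number of realizations grows. They also found experimentally that TL-NMF does better when realizations are few.

With one realization, each frame of length $M$ brings its own unknown activations. Such incidental parameters can make maximum likelihood inconsistent [4], typically with a bias of order $1/M$ however many frames are observed [5]. This concern was raised for NMF in [6]. For the transform, two related facts are known. The unregularized rank-one case reduces to Tyler's scatter estimator [7]. At any rank, sign symmetry makes the true transform a stationary point, as in [8], [9], but this does not make it a global minimizer.

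We ask how the TL-NMF transform compares with an estimator that is given the true variances. For long frames and well-conditioned positive factors of known rank, we show that there is no asymptotic bias at all (Section II-B) and almost no loss of precision (Section II-C). Section III shows that JD loses an unbounded factor. To our knowledge, these are the first guarantees of this kind for TL-NMF beyond rank one.

*Notations:* The $m$-th row of $W$ is $w_m\in\mathbb R^K$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $1_G$ for the indicator of an event $G$.

## II. Transform Learning from One Realization

### A. Model and Objective

Let $\bar\Phi\in\mathbb R^{M\times M}$ be orthogonal and let $\bar W\in\mathbb R_+^{M\times K}$. The pairs $(\bar h_n,y_n)$, $n\le N$, are independent copies of $(\bar h,y)$, where, given $\bar h\in\mathbb R_+^K$,

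$$z=\bar\Phi y\sim\mathcal N(0,\mathrm{Diag}(v)),\qquad v=\bar W\bar h .$$

Only the frames $y_n$ are observed. As in [3], we fix $\epsilon>0$, and TL-NMF minimizes

$$\sum_{m,n}\ell\big([\Phi y_n]_m^2,[WH]_{mn}\big),\qquad \ell(x,b)=\frac{x+\epsilon}{b+\epsilon}+\log(b+\epsilon), \tag{1}$$

over orthogonal $\Phi$, $W\in\mathbb R_+^{M\times K}$ and $H\in\mathbb R_+^{K\times N}$. The columns of $W$ are normalized to sum to one, which does not change the minimal value. With $x_m=[\Phi y]_m^2$, the limiting objective as $N\to\infty$ is

$$r(\Phi,W)=\mathbb E\,F_{\Phi,W}(y),\qquad F_{\Phi,W}(y)=\min_{h\ge0}\sum_m\ell(x_m,w_m\cdot h). \tag{2}$$

Compared with [2], the expectation and the minimization over the activations are interchanged. The function $r$ is continuous on a compact set, and we denote its minimum by $r^*$.

We assume that, for some $\kappa,\lambda>0$:

- **(A1)** The entries of $\bar W$ and $\bar h$ lie in $[1/\kappa,\kappa]$.
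- **(A2)** $\bar W^\intercal\bar W\succeq\lambda M I$ and $\mathbb E(\bar h\bar h^\intercal)\succeq\lambda I$.

Uniqueness of the factorization is not required. Below, $c,C>0$ denote constants depending only on $(K,\kappa,\lambda,\epsilon)$. The symbol $o(1)$ refers to $M\to\infty$, uniformly over models, minimizers and indices. We write $\xi\simeq\xi'$ when $\mathbb E\min(1,|\xi-\xi'|)=o(1)$.

### B. Exact Identifiability of $\Phi$

We adapt [2, Definition 1] to the objective (2).

**Definition 1.** *A set of rows of $\bar\Phi$ is identifiable from one realization if, for every global minimizer $(\Phi,W)$ of $r$, its span is also spanned by rows of $\Phi$.*

For an orthogonal $\Phi$, set $p_{mj}=[\Phi\bar\Phi^\intercal]_{mj}^2$ and

$$a_m=\sum_jp_{mj}\bar w_j,\qquad u_m=a_m\cdot\bar h,\qquad \theta_m=\sum_jp_{mj}|\bar w_j-a_m|^2 .$$

Thus $u_m=\mathbb E(x_m|\bar h)$, and $\Theta=\sum_m\theta_m$ measures how much $\Phi$ mixes atoms with different variances. Let $\hat h$ be a measurable minimizer in (2), let $\hat b=W\hat h$, and write $\ell'=\partial\ell/\partial b$. The first lemma locates the fitted factors.

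**Lemma 1.** *Assume (A1)–(A2) and fix $\tau\in(0,1/(4\kappa)]$. For $M$ large and every global minimizer $(\Phi,W)$ of $r$, there is an invertible matrix $R$ with the following properties. Put $\tilde W=WR^{-1}$, $\tilde h=R\hat h$ and $G=\{|\tilde h-\bar h|\le\tau\}$. Then, for all $m$,*

$$\tilde h\simeq\bar h,\qquad \mathbb P(G^c)\le e^{-cM},\qquad \tilde w_m=a_m+o(1), \tag{3}$$

$$\big|\mathbb E\big(1_G\,\tilde h\,\ell'(x_m,\hat b_m)\big)\big|\le e^{-cM}. \tag{4}$$

Appendix A contains the proof. The bounds depend on $\tau$, which is fixed in Appendix D as a function of $(K,\kappa,\lambda,\epsilon)$.

A wrong transform correlates the coefficients, which could help the activations to overfit. These correlations can be of order $\sqrt{\theta_m}$. The next lemma, proved in Appendix B, shows that their effect on the squares is only of order $\theta_m$.

**Lemma 2.** *Under (A1), for every orthogonal $\Phi$ there are i.i.d. $\chi^2_1$ variables $g_1,\dots,g_M$, independent of $\bar h$, such that $\|x_m-u_mg_m\|_{4/3}\le C\theta_m$ for all $m$.*

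**Theorem 1.** *There are $\gamma>0$ and $M_0$, depending only on $(K,\kappa,\lambda,\epsilon)$, with the following property. Assume (A1)–(A2) and $M\ge M_0$. Assume that any two rows of $\bar W$ are either equal or at distance at least $e^{-\gamma M}$. Then, for each class of equal rows of $\bar W$, the corresponding rows of $\bar\Phi$ are identifiable from one realization.*

The proof is in Appendix C. The conclusion is exact at each finite $M\ge M_0$. If the rows of $\bar W$ are drawn independently from a fixed bounded density on $[1/\kappa,\kappa]^K$, the conditions on $\bar W$ hold for a suitable $\lambda$ with probability tending to one.

### C. Efficiency

Assume now that the rows of $\bar W$ are distinct. If the variances of every frame were observed, the Fisher information per frame for the angles $[\Phi\bar\Phi^\intercal]_{ij}$, $i<j$, would be diagonal with entries

$$\mathcal I_{ij}=\mathbb E\,\frac{(v_i-v_j)^2}{v_iv_j}.$$

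Let $\omega_{ij}=(v_i+\epsilon)^{-1}-(v_j+\epsilon)^{-1}$, with value $\omega_{ijn}$ in frame $n$. Minimizing (1) with the true factors given has the linearized error $T_{ij}/\sqrt N$, where

$$T_{ij}=-\frac{N^{-1/2}\sum_n z_{in}z_{jn}\omega_{ijn}}{\mathbb E((v_j-v_i)\omega_{ij})}.$$

As $N\to\infty$, $T_{ij}$ converges in law to $\mathcal N(0,\sigma_{ij}^2)$, with $\sigma_{ij}^2=\mathrm{Var}(T_{ij})$.

**Theorem 2.** *The constant $\gamma$ can be chosen so that, for every $\eta>0$, the following holds for $M\ge M_1(\eta,K,\kappa,\lambda,\epsilon)$. Assume (A1)–(A2) and $|\bar w_i-\bar w_j|\ge e^{-\gamma M}$ for all $i\ne j$. Let $\hat\Phi_N$ be the transform in a measurable global minimizer of (1). Up to the order and signs of its rows, $\hat\Phi_N\to\bar\Phi$ almost surely and $\hat\Phi_N-\bar\Phi=O_{\mathbb P}(N^{-1/2})$. Moreover, for all $i\neq j$,*

$$\limsup_{N\to\infty}\ \mathbb P\Big(\big|\sqrt N\,[\hat\Phi_N\bar\Phi^\intercal]_{ij}-T_{ij}\big|>\eta\,\sigma_{ij}\Big)\le\eta, \tag{5}$$

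*and, if $v_{\min}>0$ is a lower bound on the variances,*

$$1\le\sigma_{ij}^2\,\mathcal I_{ij}\le(1+\epsilon/v_{\min})^2 . \tag{6}$$

Appendix D gives the proof. The remainder in (5) is small relative to $\sigma_{ij}$ for every pair of atoms, including pairs with almost equal variances.

## III. Comparison with Joint Diagonalization

Removing the rank constraint from (1) leaves the JD criterion $\sum_{mn}\log([\Phi y_n]_m^2+\epsilon)$ of [3], which originates in [10].

**Proposition 1.** *Assume (A1)–(A2), $\epsilon\le1$, and distinct rows of $\bar W$. Let $\Phi_N$ be stationary points of the JD criterion that converge in probability to $\bar\Phi$. For $i\ne j$, $\sqrt N[\Phi_N\bar\Phi^\intercal]_{ij}$ is asymptotically centered Gaussian, with a variance $\sigma_{\mathrm{JD},ij}^2$ satisfying*

$$\sigma_{\mathrm{JD},ij}^2\,\mathcal I_{ij}\ge\frac{c'}{\sqrt\epsilon\;\mathcal I_{ij}}, \tag{7}$$

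*where $c'>0$ depends only on $K$ and $\kappa$.*

This is proved in Appendix E. By the pigeonhole principle, two rows of $\bar W$ lie within $O(M^{-1/K})$ of each other, so that $\mathcal I_{ij}=O(M^{-2/K})$. For this pair, JD exceeds the Cramér–Rao bound by a factor of order at least $M^{2/K}/\sqrt\epsilon$. For TL-NMF with $\epsilon=10^{-3}v_{\min}$, the factor in (6) is below $1.003$ for all pairs. Within our model class, this quantifies the benefit of the rank constraint observed in [3].

## IV. Conclusion

For long frames and well-conditioned positive factors with separated rows, one realization lets TL-NMF estimate the transform almost as accurately as if the variances were known. Our results concern global minimizers at the true rank, and $N$ tends to infinity at fixed $M$. The thresholds on $M$ are not explicit and depend on $\epsilon$. Patterns concentrated on a few atoms, as in the two-note example of [2], are not covered.

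## Appendix

We take $\bar\Phi=I$ without loss of generality. For $b\ge0$, we have $\ell(x,b)\ge\log(b+\epsilon)\ge\log\epsilon$, and the first three derivatives of $\ell$ in $b$ are bounded by $C(1+x)$. Given $\bar h$, the covariance $\Sigma$ of $\Phi y$ has its eigenvalues in $[c,C]$. The sum $\sum_mx_m=|y|^2$ is at most $C$ times a $\chi_M^2$ variable.

### A. Proof of Lemma 1

*a) Bound on overfitting.* For $b\in\mathbb R_+^M$, put

$$\alpha_m(b)=\frac1{b_m+\epsilon}-\frac1{u_m+\epsilon}.$$

Then $\alpha_m^2$ is comparable, up to constants, to $\min(1,(b_m-u_m)^2)$. Since $t-1-\log t\ge c(t-1)^2$ on $(0,C]$,

$$\ell(x_m,b_m)-\ell(x_m,u_m)\ge2c_0\alpha_m^2+(x_m-u_m)\alpha_m . \tag{8}$$

Let $L(b)$ be the sum of the left sides over $m$. Let $Z$ be the positive part of the supremum of $-c_0|\alpha|^2-(x-u)\cdot\alpha$ over $\alpha=\alpha(Wh)$, $h\ge0$. We claim that

$$L(\hat b)\ge c_0|\alpha(\hat b)|^2-Z,\qquad \mathbb Ee^{cZ}\le M^C. \tag{9}$$

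The first bound follows from (8). For the second, round each $h_k$ down to the grid

$$\{0\}\cup\{jM^{-2}/w_{mk}:\ w_{mk}>0,\ 1\le j\le M^4\}.$$

Each $b_m$ either stays above $M^2$ or moves by at most $KM^{-2}$. Hence each $\alpha_m$ moves by at most $CM^{-2}$, and the supremum changes by at most $CM^{-2}(M+|y|^2)$.

At each of the at most $M^C$ grid points, $\Sigma^{1/2}\mathrm{Diag}(\alpha)\Sigma^{1/2}$ has operator norm at most $C$ and Frobenius norm at most $C|\alpha|$. So, for a small constant $s>0$,

$$\mathbb E\big(e^{-s(x-u)\cdot\alpha}\,\big|\,\bar h\big)\le e^{Cs^2|\alpha|^2}\le e^{sc_0|\alpha|^2}.$$

Summing over the grid and applying the Cauchy–Schwarz inequality proves (9).

The matrix $(p_{mj})$ is doubly stochastic. Optimality, strong concavity of the logarithm on bounded intervals, and (A2) give

$$r^*\le\sum_j\big(1+\mathbb E\log(v_j+\epsilon)\big)\le\sum_m\mathbb E\,\ell(x_m,u_m)-c\Theta .$$

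This is a quantitative form of the Jensen step in [2]. Thus $\mathbb EL(\hat b)\le-c\Theta$, and (9) yields

$$\mathbb E|\alpha(\hat b)|^2+\Theta\le C\log M. \tag{10}$$

*b) Change of coordinates.* Call $m$ regular if $\mathbb E\alpha_m(\hat b)^2\le M^{-1/2}$. By (10), all but $o(M)$ indices are regular. Since $\sum_ma_ma_m^\intercal\succeq\bar W^\intercal\bar W-\Theta I$, the regular $a_m$ have Gram matrix at least $cMI$.

By the Cauchy–Binet formula, there is a set $S$ of $K$ regular indices whose rows $a_m$ form a matrix $A_S$ with $|A_S^{-1}|\le C$. Set $R=A_S^{-1}W_S$. Then $\tilde h=A_S^{-1}\hat b_S\simeq\bar h$, and hence

$$\mathbb E(1_G\tilde h\tilde h^\intercal)\succeq\tfrac\lambda2I. \tag{11}$$

In particular $R$ is invertible, and $\hat b_m=\tilde w_m\cdot\tilde h$.

For any $w\in\mathbb R^K$, write $w\cdot\tilde h-u_m=(w-a_m)\cdot\tilde h+a_m\cdot(\tilde h-\bar h)$. As $\tilde h$ is bounded on $G$, (11) gives

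$$\mathbb E\big(1_G\min(1,(w\cdot\tilde h-u_m)^2)\big)\ge c\min(1,|w-a_m|^2)-o(1). \tag{12}$$

Therefore $\tilde w_m=a_m+o(1)$ for regular $m$, and for these rows $\hat b_m-u_m=\tilde w_m\cdot(\tilde h-\bar h)+o(1)$. They are bounded and have Gram matrix at least $cMI$. So, for every vector $\xi$, at least $cM$ of them satisfy $|\tilde w_m\cdot\xi|\ge c|\xi|$. Taking $\xi=\tilde h-\bar h$ in this statement and using (9), we get

$$L(\hat b)\ge2c_1M-Z\quad\text{on }G^c. \tag{13}$$

*c) All rows are accurate.* Define $\varphi_m(w)=\mathbb E(1_G\ell(x_m,w\cdot\tilde h))$ on the closed set of those $w$ for which $w\cdot\tilde h\ge0$ almost surely on $G$. This set contains $\tilde w_m$. It also contains $\mathbb R_+^K$, because $\tilde h>0$ on $G$.

By (11), the event $G\cap\{w\cdot\tilde h\ge c|w|\}$ has probability at least $c$, so $\varphi_m(w)\ge c\log|w|-C$. The sublevel set $\{\varphi_m\le\varphi_m(a_m)+1\}$ thus lies in a ball of radius $C$.

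For $w$ in this sublevel set, integrate (8) over $G$ with $b_m=w\cdot\tilde h$. The last term contributes $o(1)$. Indeed, replacing $b_m$ by $\max(w\cdot\bar h,0)$ and removing $1_G$ costs $o(1)$ and leaves a centered variable. Also, $\varphi_m(a_m)=\mathbb E(1_G\ell(x_m,u_m))+o(1)$. Hence, by (12),

$$\varphi_m(w)-\varphi_m(a_m)\ge c\min(1,|w-a_m|^2)-o(1). \tag{14}$$

It follows that $\varphi_m$ has a minimizer $w_m^*=a_m+o(1)$, whose entries are positive.

Now compare $(\Phi,W)$ with the competitor that has transform $\Phi$, rows $w_m^*$, and activation $\tilde h$ on $G$ and $\bar h$ on $G^c$. We have $L(W^*\bar h)\le o(1)(M+|y|^2)$. Optimality and (13) give

$$\sum_m\big(\varphi_m(\tilde w_m)-\varphi_m(w_m^*)\big)+c_1M\,\mathbb P(G^c)\le\mathbb E\big[Z+o(1)(M+|y|^2)-c_1M\big]_+ .$$

By (9), the right side is at most $e^{-cM}$. Every term on the left is non-negative, so (3) follows from (14). Finally, $\varphi_m$ has bounded gradient and Hessian on a ball of constant radius around $\tilde w_m$. A gradient step would therefore lower it by $c|\nabla\varphi_m(\tilde w_m)|^2$, which proves (4). □

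### B. Proof of Lemma 2

We use a sequential monotone coupling, as in [11], applied to absolute values. Condition on $\bar h$. Given the preceding coordinates, $[\Phi y]_m$ has law $\mathcal N(\mu_m,s_m^2)$, where $s_m^2\ge c$ and

$$\mathbb E(\mu_m^2|\bar h)=u_m-s_m^2\le C\sum_{i\ne m}\Sigma_{mi}^2=C\sum_jp_{mj}(v_j-u_m)^2\le C\theta_m .$$

Let $\sqrt{g_m}$ be the increasing transform of $\sqrt{x_m}/s_m$ whose conditional law is that of $|\mathcal N(0,1)|$. The $g_m$ are then i.i.d. and independent of $\bar h$.

Put $\nu=\mu_m^2/s_m^2$. The equal mixture of the two laws $\mathcal N(\pm\sqrt\nu,1)$ has density $e^{-\nu/2}\cosh(\sqrt\nu\,t)$ relative to $\mathcal N(0,1)$. This density has second moment $\cosh\nu$, so the relative entropy is at most $\log\cosh\nu\le\nu^2/2$.

Talagrand's inequality [11] states that the squared quadratic Wasserstein distance to $\mathcal N(0,1)$ is at most twice the relative entropy. Taking absolute values does not increase this distance, and the monotone coupling attains it. Therefore

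$$\|\sqrt{x_m}/s_m-\sqrt{g_m}\|_2\le\|\nu\|_2\le C\theta_m .$$

Hölder's inequality gives $\|x_m-s_m^2g_m\|_{4/3}\le C\theta_m$. We conclude using $0\le u_m-s_m^2\le C\theta_m$. □

### C. Proof of Theorem 1

Let $(\Phi,W)$ be a global minimizer. It suffices to prove $\Theta=0$. Each row of $\Phi$ then lies in the span of one class. These spans are mutually orthogonal, so by counting dimensions each is spanned by rows of $\Phi$.

Put $\delta=e^{-\gamma M}$. We take $2\gamma$ smaller than the finitely many exponents $c$ in the bounds $e^{-cM}$ of this appendix and the next. None of them depends on $\gamma$, and all these bounds are then $o(\delta^2)$.

*a) Removing the correlations.* Let $e_m=u_mg_m-x_m$, so that $\mathbb E(e_m|\bar h)=0$. By Lemma 2 and Hölder's inequality,

$$\mathbb E(e_m\xi)=o(\theta_m) \tag{15}$$

whenever $|\xi|\le C$ and $\xi\simeq\xi_0(\bar h)$ with $|\xi_0|\le C$. Set $V_{mj}=\mathbb E\,\ell(v_jg_m,\hat b_m)$. Since $\ell$ is affine in its first argument and $\hat b_m\simeq u_m$, (15) gives

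$$\sum_{m,j}p_{mj}V_{mj}=\sum_m\mathbb E\,\ell(u_mg_m,\hat b_m)=r^*+o(\Theta). \tag{16}$$

*b) Adjusting a row.* Let $\zeta_{mj}=\bar w_j-a_m$, and call $(m,j)$ far if $|\zeta_{mj}|\ge\delta/2$. For fixed $m$, the separation assumption forces all other pairs to share one value $\zeta_0$. Let $p_0$ be their total weight. Since $\sum_jp_{mj}\zeta_{mj}=0$,

$$p_0|\zeta_0|^2\le|\zeta_0|\sum_{j\text{ far}}p_{mj}|\zeta_{mj}|\le\sum_{j\text{ far}}p_{mj}|\zeta_{mj}|^2 .$$

Thus far pairs carry at least half of $\Theta$. Their total weight is at most $4\Theta/\delta^2$.

For a far pair, with $\zeta=\zeta_{mj}$ and $t\in(0,1)$, define

$$\Gamma_{mj}=\mathbb E\Big(1_G\big[\ell(v_jg_m,\hat b_m+t\,\zeta\cdot\tilde h)-\ell(v_jg_m,\hat b_m)\big]\Big).$$

Set $\Gamma_{mj}=0$ for the other pairs. Substitute $v_jg_m=x_m+e_m+(\zeta\cdot\bar h)g_m$ in $\ell'(x,b)=(b-x)/(b+\epsilon)^2$. The derivative of $\Gamma_{mj}$ at $t=0$ splits into three terms:

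- The term with $\ell'(x_m,\hat b_m)$ is $O(e^{-cM}|\zeta|)=o(|\zeta|^2)$, by (4).
- The term with $e_m$ is $o(\theta_m)$, by (15).
- The last term is $-\mathbb E\big((\zeta\cdot\bar h)^2/(u_m+\epsilon)^2\big)+o(|\zeta|^2)\le-c|\zeta|^2$, by (3) and (A2).

The second derivative is at most $C|\zeta|^2$. So, for a small constant $t$ and every far pair,

$$\Gamma_{mj}\le-c|\zeta_{mj}|^2+o(\theta_m). \tag{17}$$

*c) Rounding the transform.* For any permutation $\pi$, the vector $(v_{\pi(m)}g_m)_m$ is distributed as the squared coefficients in a reordering of the true basis. Fitting it with any non-negative dictionary and any non-negative random activation therefore costs at least $r^*$ on average.

If no pair $(m,\pi(m))$ is far, we fit it with $(W,\hat h)$ and obtain

$$r^*\le\sum_mV_{m\pi(m)}.$$

Otherwise, we use the activation $1_G\tilde h$ and the rows $\tilde w_m$, adding $t\zeta_{m\pi(m)}$ when the pair is far. These rows are positive by (3). On $G^c$, replacing $\hat b$ by $0$ costs at most $C\sum_m(1+g_m)$. Thus

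$$r^*\le\sum_m\big(V_{m\pi(m)}+\Gamma_{m\pi(m)}\big)+e^{-cM}.$$

By Birkhoff's theorem [12], every doubly stochastic matrix is an average of permutation matrices. We can thus draw $\pi$ with $\mathbb P(\pi(m)=j)=p_{mj}$. The second case then has probability at most $4\Theta/\delta^2$. Averaging over $\pi$ and using (16)–(17),

$$r^*\le r^*-c\Theta+o(\Theta)+4e^{-cM}\delta^{-2}\Theta=r^*-(c-o(1))\Theta .$$

Hence $\Theta=0$ for $M$ large. □

### D. Proof of Theorem 2

Fix $i\ne j$ and put $\bar\Delta=\bar w_i-\bar w_j$. Define

$$s_{ij}=y_iy_j(v_i^{-1}-v_j^{-1}),\qquad\psi^\circ_{ij}=2y_iy_j\omega_{ij},\qquad\Lambda_{ij}^\circ=\mathbb E(\psi_{ij}^\circ s_{ij}).$$

Then $\mathcal I_{ij}=\mathbb Es_{ij}^2$ and $\sigma_{ij}=\|\psi^\circ_{ij}\|_2/\Lambda_{ij}^\circ$. Moreover $\psi_{ij}^\circ=2\beta s_{ij}$, where $(1+\epsilon/v_{\min})^{-2}\le\beta\le1$. If $\mathbb E_*$ denotes expectation with the weight $s_{ij}^2/\mathcal I_{ij}$, then

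$$\sigma_{ij}^2\mathcal I_{ij}=\mathbb E_*(\beta^2)/(\mathbb E_*\beta)^2\in[1,1/\mathbb E_*\beta].$$

This proves (6). By (A1)–(A2), $\|s_{ij}\|_2$, $\|\psi^\circ_{ij}\|_2$ and $(\Lambda^\circ_{ij})^{1/2}$ are all comparable to $|\bar\Delta|$.

Write $F=F_{\Phi,W}$ and $q_m=1/(\hat b_m+\epsilon)$. The function $F(y)-|y|^2/\epsilon$ is a minimum of concave quadratics, hence concave. We set $\nabla F=2\Phi^\intercal\mathrm{Diag}(q)\Phi y$, allowing any optimal activation. This is the gradient of $F$ almost everywhere, and $\nabla F-2y/\epsilon$ is always a supergradient of the concave function. Let

$$\psi_{ij}^{\Phi,W}=y_j\partial_iF-y_i\partial_jF,\qquad\text{so that}\qquad\psi_{ij}^{I,W}=2y_iy_j(q_i-q_j).$$

Let $\mathcal W$ be the set of minimizers of $r(I,\cdot)$. By Theorem 1, the global minimizers of $r$ are $\{I\}\times\mathcal W$, up to the order and signs of the atoms. Lemma 1 applies to them with $a_m=\bar w_m$. In steps a)–c), we take $\Phi=I$ and write $x_m=v_mg_m$.

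*a) Local convexity.* Consider a segment with direction $(\dot W,\dot h)$ along which $w_m=\bar w_m+o(1)$ and $|h-\bar h|\le2\tau$. Up to an error of at most $C\tau\sum_m(1+x_m)(|\dot w_m|^2+|\dot h|^2)$, the second derivative of $\sum_m\ell(x_m,w_m\cdot h)$ along it is

$$\sum_m\left[\Big(\frac1{(v_m+\epsilon)^2}+\frac{2(x_m-v_m)}{(v_m+\epsilon)^3}\Big)(\dot w_m\cdot\bar h+\bar w_m\cdot\dot h)^2-\frac{2(x_m-v_m)}{(v_m+\epsilon)^2}\,\dot w_m\cdot\dot h\right]. \tag{18}$$

Let $G_0$ be the event on which

$$|y|^2\le CM\qquad\text{and}\qquad\Big|\sum_m\frac{x_m-v_m}{(v_m+\epsilon)^3}\,\bar w_m\bar w_m^\intercal\Big|\le\tau M .$$

By Bernstein's inequality, $\mathbb P(G_0^c)\le e^{-cM}$. On $G_0$ and for $\dot W=0$, the second derivative is at least $(c-C\tau)M|\dot h|^2$. In the factor $c-C\tau$, here and in step c), the constants do not depend on $\tau$. We fix $\tau$ so that both factors are positive.

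*b) Differences of rows.* Let $W\in\mathcal W$, $\Delta=\tilde w_i-\tilde w_j$ and $d=|\Delta|+|\bar\Delta|$. Exchanging $y_i/\sqrt{v_i}$ and $y_j/\sqrt{v_j}$ preserves the law of $(\bar h,y)$. Let $\tilde h'$ be the value of $\tilde h$ after the exchange. Let $E$ be the event that $G\cap G_0$ holds both before and after it.

On $E$, the vectors $\tilde h$ and $\tilde h'$ minimize two $cM$-strongly convex losses over the same convex set, the intersection of $R\,\mathbb R_+^K$ with the ball $|h-\bar h|\le\tau$. The gradients of these losses differ by at most $C(g_i+g_j)d$. Hence $|\tilde h-\tilde h'|\le C(g_i+g_j)d/M$.

Apply (4) to row $i$, and to row $j$ after the exchange. Subtracting gives

$$\mathbb E\Big(1_E\,\tilde h\,\big[\ell'(v_ig_i,\tilde w_i\cdot\tilde h)-\ell'(v_jg_i,\tilde w_j\cdot\tilde h)\big]\Big)=O(d/M+e^{-cM}).$$

Write the bracket as the integral of its derivative along the segment from $(\bar w_j,\tilde w_j)$ to $(\bar w_i,\tilde w_i)$. By (3), the left side equals $J(\Delta-\bar\Delta)+o(d)$, where

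$$J=\int_0^1\mathbb E\,\frac{\bar h\bar h^\intercal}{(tv_i+(1-t)v_j+\epsilon)^2}\,dt\succeq cI .$$

As $|\bar\Delta|\ge e^{-\gamma M}$, we conclude that $\Delta=\bar\Delta+o(|\bar\Delta|)$. Since $q_i-q_j=-q_iq_j\,\Delta\cdot\tilde h$, (3) now gives, uniformly on $\mathcal W$,

$$\|\psi_{ij}^{I,W}-\psi_{ij}^\circ\|_2=o(|\bar\Delta|),\qquad\Lambda_{ij}(W):=\mathbb E(\psi_{ij}^{I,W}s_{ij})=(1+o(1))\Lambda^\circ_{ij}. \tag{19}$$

*c) Near uniqueness of the fit.* Let $W,W'\in\mathcal W$, with factors $(\tilde W,\tilde h)$ and $(\tilde W',\tilde h')$ and events $G,G'$ from Lemma 1. The matrix $B=(\bar W^\intercal\tilde W')^{-1}\bar W^\intercal\tilde W$ equals $I+o(1)$. Join $(\tilde W,\tilde h)$ to $(\tilde W'B,B^{-1}\tilde h')$ by a segment parametrized by $t\in[0,1]$. Its direction satisfies $\bar W^\intercal\dot W=0$.

Now let $E=G\cap G'\cap G_0$. Let $\chi(t)$ be the expectation of $1_E$ times the loss along the segment, and put

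$$D=|\dot W|^2+M\,\mathbb E(1_E|\dot h|^2).$$

The terms of (18) without $x_m-v_m$ contribute at least $cD$ to $\chi''$, by (A2) and $\bar W^\intercal\dot W=0$. The terms containing $x_m-v_m$ are of three kinds:

- Those quadratic in $\dot W$ are centered before restriction to $E$, so they contribute $o(D)$.
- Those quadratic in $\dot h$ contribute at most $2\tau D$ in absolute value, by the definition of $G_0$.
- The mixed terms are $\dot h$ times a sum of conditionally independent centered vectors. This sum has $L^2$ norm at most $C|\dot W|$, so they contribute $O(D/\sqrt M)$.

Thus $\chi''\ge(c-C\tau)D$. We also have $\chi(0),\chi(1)\le r^*+e^{-cM}$. The midpoint is a non-negative factorization on $E$, and completing it with the activation $0$ on $E^c$ gives $\chi(1/2)\ge r^*-e^{-cM}$. Hence $D\le e^{-cM}$. Since $q_m$ is a bounded Lipschitz function of $\hat b_m$,

$$\|\psi_{ij}^{I,W}-\psi_{ij}^{I,W'}\|_2\le e^{-cM}\qquad(W,W'\in\mathcal W). \tag{20}$$

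*d) Entropy of the scores.* We claim that the class of all $\psi_{ij}^{\Phi,W}$ has $L^2$ bracketing numbers satisfying

$$\log N_{[\,]}(s)\le CM^3\log(M/s),\qquad0<s<1. \tag{21}$$

Let $0<t<1$ and $\rho^2=C(M+\log(1/t))$, so that $\mathbb P(|y|>\rho)\le t$. For $|y|\le\rho+1$, comparison with $h=0$ shows that optimal activations are at most $e^{C\rho^2}$. There, $F$ is $e^{C\rho^2}$-Lipschitz in $(\Phi,W)$. So the concave functions $f=F-|y|^2/\epsilon$ have a uniform $t^2$-net on this ball, of log-cardinality at most $CM^2\rho^2$.

Suppose $f$ is within $t^2$ of a net element $f_0$. For $|y|\le\rho$, each coordinate of any supergradient of $f$ lies between the forward and backward difference quotients of $f_0$ with step $t$, widened by $2t$. The gap between these quotients is non-negative and at most $C(1+|y|)$. Its mean is at most $CMt$, as one sees by moving the second difference onto the Gaussian density and using $\|f_0\|_2\le CM$.

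Outside the ball, use the bound $|\nabla F|\le C|y|$. By the Cauchy–Schwarz inequality, the resulting brackets for $\psi_{ij}$ have $L^2$ size at most $M^Ct^{1/4}$. This proves (21).

*e) The limit $N\to\infty$.* Fix $M$ large, and let $(\hat\Phi,\hat W)$ come from a minimizer of (1). The function $F$ is continuous in a compact parameter and has an integrable envelope. The uniform law of large numbers [13, Example 19.8] therefore applies. After relabeling, $\hat\Phi\to I$ and $\mathrm{dist}(\hat W,\mathcal W)\to0$ almost surely. Write $\hat\Phi=e^{\hat\Omega}$, with $\hat\Omega$ skew-symmetric and small.

Integration by parts gives $\mathbb E\psi_{ij}^{\Phi,W}=\mathbb E(F_{\Phi,W}\,s_{ij})$. The change of variable $y\mapsto\Phi y$ shows that this is smooth in $\Phi$, with derivatives continuous in $(\Phi,W)$. By sign symmetry it vanishes at $\Phi=I$ for every $W$. Its derivative there in the plane $(k,l)$ is $\mathbb E(\psi^{I,W}_{kl}s_{ij})$, which also vanishes unless $\{k,l\}=\{i,j\}$.

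Stationarity of (1) in $\Phi$ means that $\sum_n\psi_{ij}^{\hat\Phi,\hat W}(y_n)=0$. With the empirical process $\mathbb G_N\psi=N^{-1/2}\sum_n(\psi_n-\mathbb E\psi)$, this becomes

$$\Lambda_{ij}(\hat W)\,\hat\Omega_{ij}+O(|\hat\Omega|^2)=-N^{-1/2}\,\mathbb G_N\psi_{ij}^{\hat\Phi,\hat W}. \tag{22}$$

When $\int_0^1\sqrt{\log N_{[\,]}(s)}\,ds$ is finite, $\mathbb G_N$ converges weakly, uniformly over the class, to a tight Gaussian process [13, Theorem 19.5]. By (21), (19) and (22) for all pairs, $\hat\Omega=O_{\mathbb P}(N^{-1/2})$.

Fix $W_0\in\mathcal W$. The scores are $L^2$-continuous in $(\Phi,W)$, because gradients of converging concave functions converge almost everywhere. By (20), $\psi_{ij}^{\hat\Phi,\hat W}$ is eventually within $d_0=2e^{-cM}$ of $\psi_{ij}^{I,W_0}$ in $L^2$. By Dudley's inequality [14, Corollary 2.2.8], the expected oscillation of the limit process over such a ball is at most

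$$C\int_0^{d_0}\sqrt{M^3\log(M/s)}\,ds=o(|\bar\Delta|).$$

By (19), $\mathbb G_N(\psi_{ij}^{I,W_0}-\psi_{ij}^\circ)$ also has $L^2$ norm $o(|\bar\Delta|)$.

In (22) we may therefore replace the score by $\psi_{ij}^\circ$ and $\Lambda_{ij}(\hat W)$ by $\Lambda_{ij}^\circ$. By Markov's inequality, for $M$ large the resulting error on $\sqrt N\hat\Omega_{ij}$ exceeds $\eta\sigma_{ij}/2$ with limiting probability at most $\eta$. Finally, $T_{ij}=-\mathbb G_N\psi_{ij}^\circ/\Lambda^\circ_{ij}$ and $\hat\Phi=I+\hat\Omega+O_{\mathbb P}(1/N)$, which proves (5). □

### E. Proof of Proposition 1

The JD criterion is smooth, with score

$$\psi_{ij}=2y_iy_j\big((y_i^2+\epsilon)^{-1}-(y_j^2+\epsilon)^{-1}\big).$$

As in step e) above, the mean score vanishes at $I$. Its Jacobian there is diagonal, with entries

$$\Lambda_{ij}=\mathbb E(\psi_{ij}s_{ij})=2\,\mathbb E\big((v_j-v_i)(k(v_i)-k(v_j))\big),\qquad k(v)=\mathbb E\frac{g}{vg+\epsilon},$$

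where $g\sim\chi_1^2$. Since $0<-k'(v)\le v^{-2}$, we have $0<\Lambda_{ij}\le2\mathcal I_{ij}$. Taylor expansion of the stationarity equations gives asymptotic normality, with variance $\mathbb E\psi_{ij}^2/\Lambda_{ij}^2$.

The event $\{y_i^2\in[\epsilon,2\epsilon],\ y_j^2\in[6,7]\}$ has probability at least $c''\sqrt\epsilon$, where $c''>0$ depends only on $K$ and $\kappa$. On this event, $\psi_{ij}^2\ge2/(3\epsilon)$. This proves (7). □
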